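# Bounding the Negativity of Quasiprobabilistic Models in Correlation Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becsi and Hoban showed that, in a tree-structured network of independent sources, every distribution obeying the independences of the network has a classical model with negative probabilities. We ask how much negativity such a model needs, measured by the product of the $\ell_1$ norms of its factors. For every tree with $n$ nodes and $k\ge3$ outcomes per node, we determine the worst case up to a factor $k^{O(n)}$. On a line it is $(k-1)^{n^2/8}k^{O(n)}$, so some node must be exposed to exponentially large negativity. With two outcomes, the worst-case negativity per node on the line is only $\Theta(\sqrt n)$. For an explicit four-outcome distribution on the line, the bound $2^{n^2/8-O(n)}$ survives any fixed total variation error below $1/2$. In any connected correlation scenario with $k\ge3$, the worst-case negativity per node lies between $(k-1)^{\ell/8-5}$ and $(6\Delta k)^{\ell/4+4}$, where $\ell$ is the number of nodes on a longest induced path and $\Delta$ is the maximum degree. Neither $1/8$ nor $1/4$ can be improved. The lower bounds come from the entanglement entropies of the distribution, viewed as a tensor.

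**Keywords:** Quantum Causality · Quasiprobability Distributions · Network Nonlocality · Tensor Networks

## 1 Introduction

Bell's theorem rules out local hidden variable models for quantum correlations, but the obstruction disappears if the hidden variables may have negative probabilities. Signed models reproduce every non-signalling correlation in a Bell scenario [2, 3]. Becsi and Hoban [1] extended this observation to networks with independent sources. They defined the *quasi set* $\mathcal W(\mathcal G)$ of a graph $\mathcal G$ and conjectured that it equals the nested Markov model $\mathcal N(\mathcal G)$. They proved this for the triangle and, using tensor network decompositions, for all tree-structured correlation scenarios.

A signed model comes with a cost. Its statistics can be estimated by sampling each factor in proportion to its absolute value and reweighting, and the weights are bounded by the product of the $\ell_1$ norms of the factors [4]. We call this product the *total negativity*. For bipartite Bell scenarios it is well studied, through its links with Bell violations and communication complexity [3, 5]. For $n$ parties with fixed numbers of settings and outcomes, the construction of [2] has total negativity $2^{O(n)}$, a constant factor per party. The construction for trees in [1] controls the sizes of the latent variables but gives no bound on negativity.

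An example shows what changes in a network. Place $n=2m$ nodes on a line, with a source between each pair of neighbours. Node $j$ outputs two bits $(a_j,s_j)$, and the outputs are uniform over the solutions of

$$\sum_{j=1}^{n}s_j=\sum_{j=1}^{m}a_j\,a_{n+1-j}\pmod 2. \tag{1}$$

Any $n-1$ nodes have independent outputs, so this distribution lies in the nested Markov model and has a signed model by [1]. We will see that every such model has total negativity at least $2^{n^2/8-O(n)}$.

### 1.1 Contributions

We answer three questions about how far the theorem of [1] can be strengthened. Throughout, each node has $k$ outcomes.

- **How much negativity does a given distribution on a tree need?** View $p$ as a tensor, with rank $r_e$ and entanglement entropy $S_e$ across the edge $e$. Its least total negativity $\Gamma(p)$ satisfies
$$\|p\|_2\prod_e\exp(S_e/2)\ \le\ \Gamma(p)\ \le\ (7\sqrt k)^n\prod_e\sqrt{r_e}$$
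(Theorems 3 and 7).
- **What is the worst case on a tree?** For $k\ge3$ we determine it on every tree, up to a factor $k^{O(n)}$ (Theorem 8). On the line, the bound for (1) tolerates constant error (Theorem 9), while binary outcomes need only $\Theta(\sqrt n)$ negativity per node (Theorem 10).
- **What happens with cycles or multipartite sources?** For $k\ge3$ and bounded degree, the worst-case negativity per node is exponential in the length of the longest induced path (Theorem 11).

Our upper bound in the last case also gives $\mathcal W=\mathcal N$ for every correlation scenario, although our concern is with the cost.

Linear Bell functionals cannot give these lower bounds, since every point mass is classical. The closest earlier tools are nonlinear network inequalities, in particular the Finner inequality [6], whose proofs bound the $\ell_2$ norm of a local tensor at each node. We start from the same norms and add a matrix entropy argument of the kind used by Carlen and Lieb [7]. Our upper bounds use Hilbert space representations like those of de Valk [8], together with a Grothendieck-type lemma in the spirit of Blei [9]. The graph parameter that appears for trees, the total distance to a median, also governs some communication problems in networks [10].

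### 1.2 Paper Structure

Section 2 defines the models and their negativity. Section 3 relates negativity to tensor network decompositions, and Section 4 derives the worst-case bounds. Section 5 discusses what remains open. Four longer proofs are deferred to the Appendix.

## 2 Correlation Scenarios and Negativity

We follow the notation of [1]. A *correlation scenario* $\mathcal G$ consists of parentless latent variables and a set $V$ of $n\ge2$ childless observed nodes. The undirected graph $\mathcal G^t$ on $V$ joins two nodes when they share a latent parent, and we assume that it is connected. The scenario is *tree-structured* (a TCS) if $\mathcal G^t$ is a tree, with one latent per edge. We write $\mathcal P_n$ for the line on $n$ nodes.

Each observed node has $k\ge2$ outcomes. The nested Markov model $\mathcal N(\mathcal G)$ consists of the probability distributions $p$ under which $X_A$ and $X_B$ are independent whenever $A,B$ are disjoint and no edge of $\mathcal G^t$ joins them [1, Section 4]. We write $p_A$ for a marginal and $\|\cdot\|_2$ for the Euclidean norm of a tensor. Logarithms are natural unless indicated.

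**Definition 1 (Negativity).** A *model* of $p$ is an expression

$$p(x_V)=\sum_{\lambda}\prod_{v\in V}K_v(x_v\mid\lambda_{\mathrm{pa}(v)})\prod_l\mu_l(\lambda_l)$$

with finite latent sets and real factors satisfying $\sum_xK_v(x\mid\lambda)=1$ and $\sum_\lambda\mu_l(\lambda)=1$. Put $\|\mu_l\|=\sum_\lambda|\mu_l(\lambda)|$ and $\|K_v\|=\max_\lambda\sum_x|K_v(x\mid\lambda)|$. The *total* and *local* negativities of the model are, respectively,

$$\prod_v\|K_v\|\prod_l\|\mu_l\|\qquad\text{and}\qquad\max_v\Big(\|K_v\|\prod_{l\in\mathrm{pa}(v)}\|\mu_l\|\Big).$$

Their infima over models of $p$ are $\Gamma(p)$ and $\gamma(p)$. The suprema of these over $p\in\mathcal N(\mathcal G)$ are $\Gamma(\mathcal G,k)$ and $\gamma(\mathcal G,k)$.

All the norms are at least $1$, and a model has negativity $1$ exactly when it is classical. Every distribution with a model lies in $\mathcal N(\mathcal G)$. Our lower bounds allow negativity in both latents and responses, while our constructions use only nonnegative latents.

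**Lemma 2 (Restriction).** *Suppose that $A\subseteq V$, with $|A|\ge2$, induces a tree in $\mathcal G^t$, and let $\mathcal G[A]$ be the corresponding TCS. Then*

$$\Gamma(\mathcal G,k)\ge\Gamma(\mathcal G[A],k)\qquad\text{and}\qquad\gamma(\mathcal G,k)\ge\Gamma(\mathcal G[A],k)^{1/|A|}.$$

*Proof.* Extend $q\in\mathcal N(\mathcal G[A])$ to $p\in\mathcal N(\mathcal G)$ by independent uniform outputs outside $A$. Take a model of $p$ and sum out those outputs. No latent has three children in $A$. Discard the latents with no child in $A$, absorb those with one into that child's response, and merge those with the same two children. This gives a model of $q$. Its total negativity is at most the product of the norms of the responses in $A$ and of their latent parents. That product is at most the original total negativity, and at most the $|A|$-th power of the original local negativity. ∎

## 3 Negativity and Tensor Network Decompositions

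When $\mathcal G^t$ is a rooted tree, we write $w\prec v$ if $w$ is an immediate successor of $v$. We let $B_v$ be the set consisting of $v$ and all nodes below it, and $e(v)$ the edge above $v$.

### 3.1 A Lower Bound from Entanglement

A nonzero tensor $T\in\bigotimes_{v\in V}\mathbb R^{d_v}$ defines a pure state $TT^{\mathsf T}/\|T\|_2^2$. Let $S_e(T)$ be the von Neumann entropy $S(\rho)=-\operatorname{tr}\rho\log\rho$ of its reduced state on one side of the edge $e$. A *filter* is a matrix $\Phi:\mathbb R^k\to\mathbb R^d$ whose columns have Euclidean norm at most $1$. The identity and all orthogonal projections are filters.

**Theorem 3 (Entropy Bound).** *Let $\mathcal G$ be a TCS, let $p\in\mathcal N(\mathcal G)$, and let $T=(\bigotimes_v\Phi_v)\,p\ne0$ for some filters $\Phi_v$. Then*

$$\Gamma(p)\ \ge\ \|T\|_2\exp\Big(\frac12\sum_eS_e(T)\Big).$$

In particular, classical distributions satisfy $\sum_eS_e(p)\le-\log\|p\|_2^2$. Equality holds when the sources are uniform and each node outputs everything it receives.

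The proof uses a fact about arbitrary tensor networks on a rooted tree. Suppose that each node carries a tensor $A_v\in\mathbb R^{d_v}\otimes\bigotimes_{e\ni v}\mathbb E_e$, where the $\mathbb E_e$ are Euclidean spaces. Contracting the tensors in $B_v$ gives a linear map

$$L_v:\bigotimes_{u\in B_v}\mathbb R^{d_u}\to\mathbb E_{e(v)},$$

whose target at the root is $\mathbb R$. Put $Q_v=L_v^{\mathsf T}L_v$. Logarithms and inverses of positive semidefinite matrices are taken on their ranges.

**Lemma 4.** *Let $\rho$ be a density matrix supported in the range of $Q_v$, and let $\rho_u$ be its reduced state on $B_u$. Then*

$$\operatorname{tr}(\rho\log Q_v)+\sum_{u\in B_v}S(\rho_u)\ \le\ \sum_{u\in B_v}\log\|A_u\|_2^2 .$$

*Proof.* Write $L_v=A_vM$ with $M=I\otimes\bigotimes_{w\prec v}L_w$, and put $Q=M^{\mathsf T}M=I\otimes\bigotimes_{w\prec v}Q_w$. The range of $Q_v$ lies in the range of $Q$. Hence each $\rho_w$ is supported in the range of $Q_w$, and

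$$\operatorname{tr}(\rho\log Q)=\sum_{w\prec v}\operatorname{tr}(\rho_w\log Q_w).$$

Since $MQ^{-1/2}$ is an isometry on the range of $Q$, we have $\operatorname{tr}(Q_vQ^{-1})=\|A_vMQ^{-1/2}\|_2^2\le\|A_v\|_2^2$.

For symmetric matrices $X,Y$, the Gibbs variational principle and the Golden–Thompson inequality [7, 11] give

$$S(\rho)+\operatorname{tr}\rho(X+Y)\le\log\operatorname{tr}\exp(X+Y)\le\log\operatorname{tr}(\exp X\exp Y).$$

Apply this on the range of $Q$, with $X=\log(Q_v+\epsilon I)$ and $Y=-\log Q$, and let $\epsilon\to0$. We obtain

$$S(\rho)+\operatorname{tr}(\rho\log Q_v)\le\log\|A_v\|_2^2+\sum_{w\prec v}\operatorname{tr}(\rho_w\log Q_w).$$

The claim follows by induction from the leaves. ∎

*Proof of Theorem 3.* Given a model of $p$, define

$$A_v(\,\cdot\,;\lambda)=\Phi_vK_v(\,\cdot\mid\lambda)\prod_{e\ni v}|\mu_e(\lambda_e)|^{1/2},$$

and attach the sign of each $\mu_e(\lambda_e)$ to one endpoint of $e$. These tensors contract to $T$. A filter satisfies $\|\Phi u\|_2\le\|u\|_1$, so $\|A_v\|_2^2\le\|K_v\|^2\prod_{e\ni v}\|\mu_e\|$. Each edge has two endpoints, and therefore

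$$\prod_v\|A_v\|_2\le\prod_v\|K_v\|\prod_e\|\mu_e\|. \tag{2}$$

Now apply Lemma 4 at the root, where $Q_v=TT^{\mathsf T}$, with $\rho=TT^{\mathsf T}/\|T\|_2^2$. Its left-hand side is $\log\|T\|_2^2+\sum_eS_e(T)$. ∎

### 3.2 An Upper Bound from Ranks

In the other direction, we need to turn a tensor network into a model while controlling the norms.

**Definition 5 (Normalised Decomposition).** Let $\mathcal G$ be any correlation scenario. Give each edge of $\mathcal G^t$ a finite index set with a distinguished element $0$. Real tensors $C_v(x;i)$, where $i=(i_e)_{e\ni v}$, form a *normalised decomposition* of $p$ if they contract to $p$ and

$$\sum_xC_v(x;i)=\mathbf 1[i=0].$$

We write $|i|$ for the number of nonzero entries of $i$.

**Proposition 6.** *Let $\beta=81/16$ and $t>0$. If $p$ has a normalised decomposition, then it has a model with nonnegative latents in which*

$$\|K_v\|^2\le k\,(1+1/t)^{\deg v}\sum_{x,i}(\beta t)^{|i|}\,C_v(x;i)^2\qquad\text{for every }v.$$

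The proof is in Appendix A. For a TCS, let $r_e$ be the rank of $p$ as a matrix whose rows and columns are indexed by the outputs on the two sides of $e$. By [1], this is the least possible size of the latent on $e$. Put $r_v=r_{e(v)}$, with $r_v=1$ at the root.

**Theorem 7 (Rank Bound).** *Let $\mathcal G$ be a TCS. Every $p\in\mathcal N(\mathcal G)$ has a model with nonnegative latents and $\|K_v\|\le(5/2)^{\deg v}\sqrt{k\,r_v}$. Consequently,*

$$\Gamma(p)\le(7\sqrt k)^n\prod_e\sqrt{r_e}.$$

*Proof.* Let $U_v$ be the span of the functions $p(\,\cdot\,,x_{V\setminus B_v})$ on the outputs of $B_v$. It has dimension $r_v$ and contains $p_{B_v}$, and its elements vanish wherever $p_{B_v}$ does. Give it the inner product $\langle u,u'\rangle=\sum uu'/p_{B_v}$, summed over the support of $p_{B_v}$. Choose an orthonormal basis $(u_{v,i})$ with $u_{v,0}=p_{B_v}$. The entries of $u_{v,i}$ then sum to $\mathbf 1[i=0]$.

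Fix the output $x$ at $v$. For each $w\prec v$, every fibre of $u_{v,i}(x,\cdot)$ in the direction of $B_w$ belongs to $U_w$. We may therefore expand

$$u_{v,i}(x,\cdot)=\sum_jC_v(x;i,j)\bigotimes_{w\prec v}u_{w,j_w},$$

and the tensors $C_v$ contract to $p$.

The sets $B_w$, for $w\prec v$, and the set $V\setminus B_v$ have mutually independent outputs. Thus

$$\sum_xu(x,\cdot)=\Big(\sum u\Big)\bigotimes_{w\prec v}p_{B_w}\qquad\text{for all }u\in U_v, \tag{3}$$

which shows that the decomposition is normalised. Taking $u=p_{B_v}$ in (3) gives $p_{B_v}(x,y)\le\prod_wp_{B_w}(y_w)$. Hence, for each $i$,

$$\sum_{x,j}C_v(x;i,j)^2=\sum_{x,y}\frac{u_{v,i}(x,y)^2}{\prod_wp_{B_w}(y_w)}\le\langle u_{v,i},u_{v,i}\rangle=1,$$

where terms with zero denominator are omitted. So $\|C_v\|_2^2\le r_v$. Apply Proposition 6 with $t=1/\beta$, noting that $1+\beta\le(5/2)^2$. The bound on $\Gamma(p)$ follows because the degrees sum to $2(n-1)$. ∎

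## 4 The Worst-Case Negativity

### 4.1 Tree-Structured Scenarios

For an edge $e$ of a tree and an endpoint $v$ of $e$, define recursively

$$N(v,e)=1+(k-1)\prod_{f=\{v,w\}\ne e}N(w,f).$$

Let $R_e$ be the smaller of the two values at the endpoints of $e$.

**Theorem 8 (Negativity of Trees).** *For every TCS $\mathcal G$ with $n$ nodes and every $k\ge3$,*

$$(2k)^{-3n/2}\prod_e\sqrt{R_e}\ \le\ \Gamma(\mathcal G,k)\ \le\ (7\sqrt k)^n\prod_e\sqrt{R_e}.$$

*The upper bound also holds for $k=2$.*

*Proof.* For a given root, write $N_v=N(v,e(v))$. The space $U_v$ lies in $\mathbb R^k\otimes\bigotimes_{w\prec v}U_w$ and satisfies (3), so $r_v\le1+(k-1)\prod_{w\prec v}r_w$. By induction $r_v\le N_v$. The root is arbitrary, so $r_e\le R_e$, and Theorem 7 gives the upper bound.

For the lower bound, we build a distribution that is almost maximally entangled across every edge at once.

*Choosing the root.* Orient each edge away from an endpoint attaining $R_e$, and root the tree at a sink $c$. For each $w\prec c$ we then have $N_w\le k\prod_{w'}N_{w'}$, where $w'$ ranges over the other successors of $c$.

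We sort the successors of $c$ into three groups. The *weight* of a group is the product of its $N_w$. Start from singletons, add empty groups if there are fewer than three, and merge the two lightest groups while there are at least four. Each weight remains at most $k$ times the product of the others. The final weights therefore satisfy $n_1\ge n_2\ge n_3$ and $n_1\le kn_2n_3$.

*Choosing a set of strings.* Let $\mathcal L_v$ be the set of strings in $\{0,\dots,k-1\}^{B_v}$ whose support is either empty, or connected and containing $v$. A nonzero string in $\mathcal L_v$ consists of a nonzero letter at $v$ and an arbitrary element of $\mathcal L_w$ for each $w\prec v$. Hence $|\mathcal L_v|=N_v$. Put

$$b_2=\lfloor\log_2n_2\rfloor,\qquad b_3=\lfloor\log_2n_3\rfloor,\qquad b_1=\min\{\lfloor\log_2n_1\rfloor,\ b_2+b_3\}.$$

Then $b_2,b_3\le b_1\le b_2+b_3$, and $n_j/(4k)\le2^{b_j}\le n_j$ for each $j$. Consider the triples

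$$\big((y,0)+(0,z),\ y,\ z\big)\in\mathbb F_2^{b_1}\times\mathbb F_2^{b_2}\times\mathbb F_2^{b_3},$$

where $y$ and $z$ are padded with zeros on opposite sides. In a uniformly random triple, each coordinate is uniform and is determined by the other two. Inject $\mathbb F_2^{b_j}$ into the product of the sets $\mathcal L_w$ in group $j$, and put the letter $1$ at $c$. The triples become a set $\Omega\subseteq\{0,\dots,k-1\}^V$ of strings whose supports are connected and contain $c$.

*The distribution.* Let $f_0,\dots,f_{k-1}$ be an orthonormal basis of $\mathbb R^k$ with $f_0$ constant, and set

$$\psi=|\Omega|^{-1/2}\sum_{a\in\Omega}\bigotimes_vf_{a_v},\qquad p(x)=k^{-n}\big(1+\psi(x)\big).$$

The entries of the unit vector $\psi$ lie in $[-1,1]$ and sum to zero, so $p$ is a probability distribution. Let $A,B$ be disjoint and non-adjacent, with $c\notin B$. Only strings supported in $A\cup B$ contribute to $p_{A\cup B}$, and by connectedness these are supported in $A$. So $X_B$ is uniform and independent of $X_A$, which proves that $p\in\mathcal N(\mathcal G)$.

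*The entropies.* As filters, use the projection orthogonal to $f_0$ at $c$ and the identity elsewhere. Then $T=k^{-n}\psi$. The string on each group is determined by the strings on the other two. Hence, for $v\ne c$, the reduced state of $\psi$ on $B_v$ is diagonal, with entries given by the law of $a|_{B_v}$ for uniform $a\in\Omega$.

Let $w\prec c$ be such that $v\in B_w$. The law of $a|_{B_v}$ is pointwise at most $4k$ times the law of the restriction to $B_v$ of a uniform string in $\mathcal L_w$. Conditional on all nodes of $B_w$ strictly above $v$ being in the support, that restriction is uniform on $\mathcal L_v$. The condition fails with probability at most $\sum_u1/N_u$, summed over those nodes. Since $k\ge3$, the numbers $N_u$ at least double at each step towards the root, so this sum is at most $1/N_v$.

Every eigenvalue of the reduced state is therefore at most $8k/N_v$, and $S_{e(v)}(T)\ge\log(N_v/8k)$. Theorem 3 gives

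$$\Gamma(p)\ge k^{-n}(8k)^{-n/2}\prod_{v\ne c}\sqrt{N_v}\ \ge\ (2k)^{-3n/2}\prod_e\sqrt{R_e}.\qquad∎$$

For a connected set $J\subseteq V$, put $\sigma(J)=\min_{c\in J}\sum_{v\in J}\operatorname{dist}(v,c)$, with distances measured in the subgraph induced by $J$.

**Corollary 8.1.** *For a TCS $\mathcal G$ and $k\ge3$,*

$$(2k)^{-3n/2}(k-1)^{\sigma(V)/2}\le\Gamma(\mathcal G,k)\le(7\sqrt k)^n\,k^{\sigma(V)/2}.$$

*On the line, $\log\Gamma(\mathcal P_n,k)=\frac{n^2}{8}\log(k-1)+O(n\log k)$.*

*Proof.* Let $m_e$ be the number of nodes on the smaller side of $e$. By induction, $(k-1)^{m_e}\le R_e\le k^{m_e}$. Rooting at a centroid shows that $\sum_em_e=\sigma(V)$. On the line, $R_e=\sum_{j=0}^{m_e}(k-1)^j\le2(k-1)^{m_e}$ and $\sigma(V)=\lfloor n^2/4\rfloor$. ∎

### 4.2 Approximation and Binary Outcomes on the Line

A lower bound for exact models could be caused by tiny features of the distribution. The next result shows that allowing a large error need not help.

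**Theorem 9 (Robust Lower Bound).** *Let $n\ge4$ be even, let $p$ be the distribution defined by (1), and let $0<\delta\le1$. Every $q\in\mathcal N(\mathcal P_n)$ within total variation distance $(1-\delta)/2$ of $p$ satisfies*

$$\Gamma(q)\ge2^{n^2/8}(\delta/8)^{3n}.$$

The proof is in Appendix B. Both the exponent and the error threshold are optimal. Indeed, $p$ has $r_e\le1+2^{m_e}$, so $\Gamma(p)\le2^{n^2/8+O(n)}$ by Theorem 7, and the uniform distribution is classical and lies at distance $1/2$ from $p$.

For $k=2$ the numbers $R_e$ on the line grow only linearly, and the cost is much smaller.

**Theorem 10 (Binary Outcomes).** *We have*

$$\gamma(\mathcal P_n,2)=\Theta(\sqrt n)\qquad\text{and}\qquad\log\Gamma(\mathcal P_n,2)=\tfrac n2\log n+O(n).$$

The proof is in Appendix C. Thus the local negativity on the line is unbounded for every $k\ge2$, and it jumps from $\sqrt n$ to exponential in $n$ when a third outcome is allowed.

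### 4.3 Arbitrary Correlation Scenarios

We now allow cycles, and latents with any number of children. Let $\Delta$ be the maximum degree of $\mathcal G^t$, and let $\ell$ be the number of nodes on a longest induced path of $\mathcal G^t$.

**Theorem 11 (Induced Paths).** *For every connected correlation scenario $\mathcal G$ and every $k\ge3$,*

$$(k-1)^{\ell/8-5}\ \le\ \gamma(\mathcal G,k)\ \le\ (6\Delta k)^{\ell/4+4}.$$

*The upper bound also holds for $k=2$. For every $\ell\ge4$ and $k\ge3$, the line satisfies $\gamma(\mathcal P_\ell,k)\le(12k)^{\ell/8+4}$, and some TCS with the same $\ell$ satisfies $\gamma(\mathcal G,k)\ge(k-1)^{\ell/4-5}$.*

Letting $k\to\infty$ in the last two bounds shows that neither $1/8$ nor $1/4$ can be improved. The upper bounds come from the following construction, given in Appendix D.

**Proposition 12.** *Let $\mathcal G$ be a connected correlation scenario and $k\ge2$. Let $h$ be the maximum of $\sigma(J)/(|J|-1)$ over connected sets $J$ with $|J|\ge2$. Then $\gamma(\mathcal G,k)\le(6\Delta k)^{h/2+3}$.*

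*Proof of Theorem 11.* Suppose that $A$ induces a tree. Lemma 2, Corollary 8.1 and the inequality $2k\le(k-1)^3$ give

$$\gamma(\mathcal G,k)\ge(k-1)^{\sigma(A)/(2|A|)-9/2}. \tag{4}$$

A path on $\ell$ nodes has $\sigma=\lfloor\ell^2/4\rfloor\ge\ell(\ell-1)/4$, which proves the lower bound.

A connected graph of radius $\varrho$ contains an induced path on at least $2\varrho-1$ nodes [12]. Applying this to each connected induced subgraph gives $h\le(\ell+1)/2$, and Proposition 12 proves the upper bound.

On the line, $\Delta=2$ and $h\le(\ell+2)/4$, which gives the stated bound for $\mathcal P_\ell$. Finally, take a path on $\ell-2$ nodes and attach $\ell^2$ leaves to each end. Pairing the leaves at opposite ends shows that $\sigma(V)\ge\ell^2(\ell-1)$, while $n\le2\ell^2+\ell$. So $\sigma(V)/(2n)\ge\ell/4-1/2$, and (4) applies. ∎

For example, a square grid on $n$ nodes has an induced path on at least $n/2$ nodes. For fixed $k\ge3$ it therefore needs local negativity $2^{\Theta(n)}$, although its diameter is only $O(\sqrt n)$. When every pair of nodes shares a source, $\ell=2$ and local negativity polynomial in $n$ and $k$ suffices.

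## 5 Conclusions and discussion

The theorem of [1] cannot be strengthened to give bounded negativity per node. With at least three outcomes, it cannot even be strengthened to give subexponential negativity per node on the line. The tensor flattenings that determine latent sizes in [1] also control this cost: their ranks bound it from above, and their entropies bound it from below.

Several questions remain. For binary outcomes we have matching bounds only on the line. On graphs with cycles, Theorem 11 is optimal in terms of $\ell$ but does not identify the exponent for each individual graph. The parameter $h/2$ of Proposition 12 is a natural candidate for large $k$. We have also not considered graphs with arrows between observed nodes, where it would be interesting to know whether Verma constraints can force still more negativity.

## References

1. P. Becsi and M. J. Hoban. Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities. arXiv:2606.23372 (2026).
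2. S. W. Al-Safi and A. J. Short. Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities. *Phys. Rev. Lett.* 111, 170403 (2013).
3. J. Degorre, M. Kaplan, S. Laplante and J. Roland. The communication complexity of non-signaling distributions. *Quantum Inf. Comput.* 11 (2011).
4. H. Pashayan, J. J. Wallman and S. D. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Phys. Rev. Lett.* 115, 070501 (2015).
5. A. Amr, C. Palazuelos and J. I. de Vicente. Optimal non-signalling violations via tensor norms. *Rev. Mat. Complut.* 33 (2020).
6. M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner. Limits on correlations in networks for quantum and no-signaling resources. *Phys. Rev. Lett.* 123, 070403 (2019).
7. E. A. Carlen and E. H. Lieb. Brascamp–Lieb inequalities for non-commutative integration. *Doc. Math.* 13 (2008).
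8. V. de Valk. Hilbert space representations of $m$-dependent processes. *Ann. Probab.* 21 (1993).
9. R. C. Blei. Multidimensional extensions of the Grothendieck inequality and applications. *Ark. Mat.* 17 (1979).
10. A. Chattopadhyay, J. Radhakrishnan and A. Rudra. Topology matters in communication. *FOCS* (2014).
11. R. Bhatia. *Matrix Analysis*. Springer (1997).
12. P. Erdős, M. Saks and V. T. Sós. Maximum induced trees in graphs. *J. Combin. Theory Ser. B* 41 (1986).
13. J. Diestel, H. Jarchow and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press (1995).
14. A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118 (2005).
15. V. Féray, P.-L. Méliot and A. Nikeghbali. *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer (2016).

## A Proof of Proposition 6

We use a vector-valued form of Grothendieck's inequality. The proof is the standard truncation argument [13, Chapter 1]; see also [9].

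**Lemma 13.** *Let $E,E'$ be finite-dimensional Euclidean spaces, and let $u^a\in E^r$ and $w^b\in(E')^r$ be finite families. There are $E$-valued functions $F^a$ and $E'$-valued functions $G^b$ on a finite probability space such that*

$$\mathbb E[F^a\otimes G^b]=\sum_{j=1}^ru^a_j\otimes w^b_j\qquad\text{for all }a,b,$$

*and, pointwise, $|F^a|^2\le\beta\sum_j|u^a_j|^2$ and $|G^b|^2\le\beta\sum_j|w_j^b|^2$.*

*Proof.* By homogeneity it suffices to treat families in the unit balls and to obtain $|F^a|^2,|G^b|^2\le\beta$. The convex hull of the arrays $(f^a\otimes g^b)_{a,b}$ with $|f^a|,|g^b|\le1$ is the unit ball of a norm on arrays. Let $\beta_0$ be the supremum of the norm of $(\sum_ju_j^a\otimes w_j^b)_{a,b}$ over all $r$ and all families in the unit balls. It is finite, because the entries of these arrays are bounded. We must show that $\beta_0\le\beta$.

Take independent uniform signs $\epsilon_j$, and put $U^a=\sum_j\epsilon_ju_j^a$ and $W^b=\sum_j\epsilon_jw_j^b$. Their norms have second moment at most $1$ and fourth moment at most $3$. Write $U^a=U^a_1+U^a_2$, where $U_1^a$ is the nearest point to $U^a$ in the ball of radius $R$. Then $|U^a_2|\le|U^a|^2/(4R)$, so $U_2^a$ has $L^2$ norm at most $\sqrt3/(4R)$. Split $W^b$ in the same way. Our array is

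$$\mathbb E[U^a\otimes W^b]=\mathbb E[U^a_1\otimes W^b_1]+\mathbb E[U^a_2\otimes W^b]+\mathbb E[U^a_1\otimes W^b_2].$$

The first term has norm at most $R^2$. Each of the other two is $\sqrt3/(4R)$ times an array of the original kind. Hence $\beta_0\le R^2+\sqrt3\,\beta_0/(2R)$, and $R=3\sqrt3/4$ gives $\beta_0\le81/16$. ∎

*Proof of Proposition 6.* We replace the edge indices by independent classical latents, one edge at a time. At each stage, the tensor at $v$ depends on the latents already introduced at $v$ and on the remaining indices. We maintain two properties: the normalisation of Definition 5 holds for every value of the latents, and the contraction averages to $p$. We measure tensors by the Euclidean norm $|C|^2=\sum_{x,i}(\beta t)^{|i|}C(x;i)^2$, summed over the remaining indices.

Consider an edge $e=\{v,v'\}$. Let $a$ be a value of the existing latents at $v$, and let $u^a_j$ be the slice of the tensor at $v$ with $i_e=j$. For $j\ne0$, this slice lies in the subspace $E$ of tensors whose sum over $x$ vanishes identically. Define $w^b_j$ and $E'$ in the same way at $v'$, and apply Lemma 13 to the slices with $j\ne0$.

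The new latent on $e$ is a point $\omega$ of the resulting probability space, together with an independent uniform sign $s$. The new tensors at $v$ and $v'$ are

$$u_0^a+sF^a(\omega)\qquad\text{and}\qquad w_0^b+sG^b(\omega).$$

They are normalised, and their tensor product averages to $\sum_ju_j^a\otimes w_j^b$, with $j=0$ included. Moreover,

$$|u_0^a+sF^a|^2\le(1+1/t)|u_0^a|^2+(1+t)|F^a|^2\le(1+1/t)\Big(|u_0^a|^2+\beta t\sum_{j\ne0}|u_j^a|^2\Big).$$

So the squared norm at each endpoint grows by a factor of at most $1+1/t$.

After all edges have been processed, the tensors are response functions, and $\|\cdot\|_1^2\le k\|\cdot\|_2^2$ gives the stated bound. Finally, let each edge latent be generated by a latent of $\mathcal G$ that is a parent of both endpoints. ∎

## B Proof of Theorem 9

Put $m=n/2$ and $d=2^m$. At each node, use the filter that sends the outcome $(a,s)$ to $(-1)^s$ times the $a$-th standard basis vector of $\mathbb R^2$. The filtered tensor of $q$ is a $d\times d$ matrix $M(y,z)$, where $y$ and $z$ list the bits $a_j$ in the left and right halves. For $p$, this matrix is $H/d^2$, where $H$ is a Hadamard matrix. Thus

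$$\sum_{y,z}|M(y,z)|\le1,\qquad\sum_{y,z}|M(y,z)-H(y,z)/d^2|\le1-\delta .$$

**Many singular values of $M$ are large.** Let $y'$ be $y$ without the bit of node $m$. Since $q\in\mathcal N(\mathcal P_n)$, the marginals of $q$ satisfy $|M(y,z)|\le q(y',z)=q(y')q(z)$.

Set to zero all rows with $q(y')>8/(\delta d)$ and all columns with $q(z)>4/(\delta d)$, and call the result $M'$. By Markov's inequality, at most a fraction $\delta/4$ of the rows and of the columns is removed. Therefore

$$\sum_{y,z}M'(y,z)H(y,z)\ge\Big(1-\frac\delta2\Big)-(1-\delta)=\frac\delta2,\qquad\|M'\|_2^2\le\frac{32}{\delta^2d^2}.$$

The operator norm of $H$ is $\sqrt d$, so the singular values of $M'$ sum to at least $\delta/(2\sqrt d)$. Let $t$ be the number of them that are at least $\delta/(4d^{3/2})$. These sum to at least $\delta/(4\sqrt d)$, and by Cauchy–Schwarz to at most $\sqrt{32t}/(\delta d)$. Removing rows and columns cannot increase singular values, so

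$$t\ge\frac{\delta^4d}{512},\qquad s_t(M)\ge\frac{\delta}{4d^{3/2}}, \tag{5}$$

where $s_i$ denotes the $i$-th largest singular value.

**Applying Lemma 4.** Take any model of $q$, and let $A_j$ be the tensors from the proof of Theorem 3. Contracting each half of the line gives $M=L^{\mathsf T}L'$. Let $\rho$ be maximally mixed on the top $t$ eigenvectors of $L^{\mathsf T}L$. Its reduced state on the first $j$ nodes has eigenvalues at most $2^{m-j}/t$, and so has entropy at least $j\log2-\log(d/t)$. Lemma 4 gives

$$\frac2t\sum_{i\le t}\log s_i(L)+\frac{m(m+1)}2\log2-m\log\frac dt\ \le\ \sum_{j\le m}\log\|A_j\|_2^2 .$$

The same holds for $L'$ and the right half. Average the two inequalities and use Horn's inequality $\prod_{i\le t}s_i(M)\le\prod_{i\le t}s_i(L)s_i(L')$ [11]. Together with (2) and (5), this yields

$$\Gamma(q)\ge s_t(M)\,2^{m(m+1)/2}\Big(\frac td\Big)^m\ge2^{m^2/2}\,\frac\delta4\Big(\frac{\delta^4}{1024}\Big)^m\ge2^{n^2/8}\Big(\frac\delta8\Big)^{3n}.\qquad∎$$

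## C Proof of Theorem 10

For $k=2$ we have $r_e\le R_e=m_e+1\le n$, so both upper bounds follow from Theorem 7. For the lower bounds, Lemma 2 reduces the problem to showing that $\log\Gamma(\mathcal P_n,2)\ge\frac n2\log n-O(n)$ when $n=4m$ and $m\ge3$. We take the outcomes to be $\pm1$.

**The distribution.** Write $(a,b)=\{a+1,\dots,b-1\}$. The following intervals are *allowed*:

- $(\lfloor j/2\rfloor,j)$ for $3\le j<2m$, and their mirror images under $j\mapsto n+1-j$;
- $(j,n+1-j)$ for $m\le j<2m$.

Call $Y\subseteq\{1,\dots,n\}$ *admissible* if all its maximal intervals are allowed, and define

$$p(x)=2^{-n}\sum_{Y\text{ admissible}}6^{-|Y|}\prod_{j\in Y}x_j .$$

Positivity follows from the induction familiar from the Lovász local lemma [14]. Let $Z_j$ be the sum restricted to $Y\subseteq\{1,\dots,j\}$, with $Z_0=1$. Suppose that $Z_i\ge Z_{i-1}/2$ for all $i<j$. The sets containing $j$ whose last interval has $s$ elements contribute at most $6^{-s}Z_{j-s-1}\le3^{-s}Z_{j-1}$ in absolute value. Summing over $s\ge1$ gives $Z_j\ge Z_{j-1}/2$.

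The marginal on a set $A$ is given by the same formula restricted to $Y\subseteq A$, with prefactor $2^{-|A|}$. It factorises over non-adjacent sets, so $p\in\mathcal N(\mathcal P_n)$.

**The filtered tensor.** At node $j$, use the filter $x\mapsto(\eta_j/6,\,x)/\sqrt2$. Here $\eta_{2m}=0$, $\eta_j=1$ for $j\in\{1,2,n-1,n\}$, and $\eta_j=1/\sqrt2$ otherwise. Index the entries of $T$ by the set $Y$ of nodes at which the second coordinate is taken. Then

$$T(Y)=(6\sqrt2)^{-n}\,\mathbf 1[Y\text{ admissible}]\prod_{j\notin Y}\eta_j .$$

Call the nodes outside $Y$ *holes*. We have $T(Y)=(6\sqrt2)^{-n}\sqrt{mP(Y)}$, where $P$ is the law of the following process. Choose $j_0$ uniformly from $\{m,\dots,2m-1\}$, and make $j_0$ and its mirror image the two innermost holes. Moving left from a hole $j\ge3$, the next hole is $j-1$ or $\lfloor j/2\rfloor$, each with probability $1/2$. Node $1$ is always a hole. The right half is generated independently by the mirror rule. In particular, $\|T\|_2\ge(6\sqrt2)^{-n}$.

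Let $\pi(j)$ be the probability that $j<2m$ is a hole, and put $\pi(j)=0$ for $j\ge2m$. For $2\le j<2m$,

$$\pi(j)=\frac{\mathbf 1[j\ge m]}{m}+\frac{\pi(j+1)+\pi(2j)+\pi(2j+1)}{2}.$$

Downward induction gives $\pi(j)\le2/m$ for $j\ge m$, and then $\pi(j)\le4/j$ for all $j$.

**The entropies.** Cut the line between $i$ and $i+1$, where $i<2m$. Let $a$ be the last hole on the left of the cut and $b$ the first hole on the right. Whenever $P(Y)>0$, we have $a\ge i/2$. Moreover, $b$ determines $a$, except that $b=i+1$ permits both $a=i$ and $a=\lfloor(i+1)/2\rfloor$.

The matrix of $\sqrt P$ across this cut is therefore block diagonal, with each block involving at most two values of $a$. Each block has squared Euclidean norm at most $16/i$, so the entropy across the cut is at least $\log(i/16)$. By symmetry,

$$\sum_eS_e(T)\ge2\sum_{i=1}^{2m-1}\log\frac{i}{16}=n\log n-O(n),$$

and Theorem 3 completes the proof. ∎

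## D Proof of Proposition 12

We expand $p\in\mathcal N(\mathcal G)$ in cumulants and compute each cumulant at a median of its support.

**Cumulants.** Let $\kappa_J(x_J)$ be the joint cumulant of the indicators $\mathbf 1[X_v=x_v]$, $v\in J$. Then

$$p(x)=\sum_{\Pi}\prod_{J\in\Pi}\kappa_J(x_J), \tag{6}$$

where $\Pi$ ranges over partitions of $V$. We have $\kappa_{\{v\}}=p_{\{v\}}$. If $|J|\ge2$, the sum of $\kappa_J$ over any one argument is zero. If $J$ is disconnected, then $\kappa_J=0$.

We use the following bound [15, Section 9.3]. Suppose that $s$ random variables are bounded by $1$ in absolute value and are indexed by the nodes of a graph in which disjoint non-adjacent sets are independent. Then their joint cumulant is at most $2^{s-1}$ times the number of spanning trees of the graph, in absolute value. In our setting this gives

$$|\kappa_J(x_J)|\le(2\Delta)^{|J|-1}. \tag{7}$$

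**Marked trees.** A *marked tree* $(\tau,y)$ is a rooted subtree $\tau$ of $\mathcal G^t$, not necessarily induced, with an outcome $y_u$ attached to each of its nodes. Breadth-first search encodes a subtree with $s$ nodes and a given root by choosing $s-1$ out of $\Delta s$ slots. There are therefore at most $(3\Delta k)^s$ marked trees with $s$ nodes and a given root. With $D=6\Delta k$, it follows that

$$\sum_{(\tau,y)\text{ rooted at }v}D^{-|\tau|}\le1. \tag{8}$$

For each connected $J$ with $|J|\ge2$, fix a node attaining $\sigma(J)$, and a shortest-path spanning tree $\tau_J$ of $J$ rooted there. The sizes of the subtrees hanging from its non-root nodes sum to $\sigma(J)$.

**The decomposition.** The indices on an edge are $0$ and the marked trees that are rooted at one endpoint and avoid the other. Such an index is *outgoing* at its root and *incoming* at the other endpoint. Put

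$$z=\beta\Delta,\qquad\theta=2\Delta z\,D^{(h+1)/2},\qquad b_J=(z/\theta)^{|J|-1}D^{\sigma(J)/2}.$$

The tensor $C_v(x;i)$ vanishes except in three cases.

1. All indices are $0$. The value is $p_{\{v\}}(x)$.
2. Exactly one index $(\tau,y)$ is outgoing, each edge from $v$ to a successor in $\tau$ carries the marked subtree hanging from that successor, and all other indices are $0$. The value is
$$z^{-|i|/2}\,\theta D^{-|\tau|/2}\big(\mathbf 1[x=y_v]-1/k\big).$$
3. No index is outgoing, and $v$ is the root of some $\tau_J$. For some marking $y$ of $J\setminus\{v\}$, each edge from $v$ to a successor in $\tau_J$ carries the marked subtree hanging from that successor, and all other indices are $0$. The value is
$$z^{-|i|/2}\,b_J\,\kappa_J(x,y).$$

In cases 2 and 3 the sum over $x$ is zero, so the normalisation condition holds.

Consider a nonzero term of the contraction. Along outgoing edges the marked trees strictly grow, so following them leads to a node in case 3. Following incoming edges from that node recovers its tree $\tau_J$. Each node has at most one outgoing edge, so these trees are disjoint. The terms are thus indexed by collections of disjoint connected sets $J$ with $|J|\ge2$, together with markings of their non-root nodes.

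On each $J$, the constants multiply to

$$z^{-(|J|-1)}\,\theta^{|J|-1}D^{-\sigma(J)/2}\,b_J=1.$$

Summing over the marking gives $\kappa_J(x_J)$, since the terms containing $1/k$ vanish when $\kappa_J$ is summed over an argument. By (6), the tensors contract to $p$.

**The norms.** We bound $\sum_{x,i}z^{|i|}C_v(x;i)^2$ case by case. Case 1 contributes at most $1$. Case 2 contributes at most $\Delta\theta^2$, by (8) and the choice of an outgoing edge. In case 3, (7) and the inequality $\sigma(J)\le h(|J|-1)$ give

$$|b_J\kappa_J|\le\big(2\Delta zD^{h/2}/\theta\big)^{|J|-1}=D^{-(|J|-1)/2},$$

so this case contributes at most $D$, again by (8). The total is at most $2\Delta\theta^2$.

Proposition 6 with $t=\Delta$ now gives a model with nonnegative latents and

$$\|K_v\|^2\le3k\cdot2\Delta\theta^2=D\theta^2.$$

Since $2\Delta z\le D^2$, we conclude that $\|K_v\|\le D^{h/2+3}$ for every $v$. ∎
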